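# On the Secrecy Computation-Capacity of Arbitrary Functions of Full-Support Sources Over the Modulo-2 Adder Wiretap Channel Without Randomness or Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenbaum, Boche, and Poor showed that the modulo-2 sum of suitable sources can be computed securely over the binary modulo-2 adder multiple-access wiretap channel, even if the encoders are deterministic and the legitimate receiver has no advantage over the eavesdropper. They left other functions open. This paper determines the secrecy computation-capacity of *every* function in that regime, for any number of finite, possibly correlated sources whose joint distribution has full support. The capacity is $(1-H(p))/H^*$. Here $p$ is the crossover probability of the legitimate channel, and $H^*$ is the least entropy of a modulo-2 sum of locally computed vectors that determines the function and is independent of each source. If there is no such sum, the capacity is zero. An algebraic match between function and channel is therefore necessary. For comparison, we deduce from recent results in cryptography that encoders with private randomness achieve a positive rate, for $p<1/2$ and without advantage, exactly when the function value is independent of each source.

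## I. Introduction

Computation codes [1] allow a receiver to decode a function of distributed sources without decoding the sources. In [2], Goldenbaum, Boche, and Poor found that such codes can also provide secrecy. Suppose that the modulo-2 sum of binary sources is independent of each source. A linear code then conveys the sum over the modulo-2 adder multiple-access wiretap channel (MAWC) at the computation capacity, and the eavesdropper learns nothing about any single source. The two usual resources of wiretap coding, local randomness and a channel advantage, are not used.

In that example, the function is the very operation that the channel performs. This raises the question of how far the phenomenon extends. One could hope that long nonlinear codes give the same protection to any function whose value is independent of each source. General functions are listed in [2] as an open problem. One obstacle is that no general formula for their computation capacity is known even without secrecy.

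We solve this problem for sources with full support when the legitimate receiver has no advantage. With deterministic encoders, as in [2], a function can be computed securely at a positive rate if and only if the legitimate channel has positive capacity and the function factors through a *single-letter* modulo-2 sum that is independent of each source. Sending the cheapest such sum with a linear code is optimal.

The main contribution is the converse. It starts from arbitrary block codes whose error probability and leakage tend to zero, however slowly. It then extracts from their decoders a finite binary vector space on which the sources act by addition.

### A. Related Work

The closest results are [2] and its extension to linear functions over linear channels [3]. Secure modulo sums over multiple-access channels are studied in [4], and analog computation with a friendly jammer in [5]. General functions have been considered with interactive public discussion [6] and in noiseless networks with wiretapped edges [7]. To our knowledge, the secrecy computation-capacity of [2] has not previously been determined for general nonlinear functions.

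Our achievability proof is standard. It combines the linear codes of [1], [8] with the idea of embedding a nonlinear function in a group sum [9]. In the converse, the receiver alters its observation so as to imitate a change of input, which resembles the residual-function attack on noninteractive protocols [10]. To handle correlated sources and noise, we prove an erasure lemma based on Montanari's method of revealing a random subset of hidden variables [11].

With private randomness, the problem is close to the additive randomized encodings of Halevi et al. [12]. Bitansky et al. [13] proved that statistically secure encodings of this kind exist for all functions. They need not hide the encoders' randomness, and so they do not yield deterministic codes for the model of [2].

### B. Paper Organization

Section II fixes the model. Section III states the capacity theorem and evaluates it in examples. Section IV proves the converse. Section V treats private randomness, and Section VI lists what remains open. The erasure lemma is proved in the Appendix.

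### C. Notational Remarks

Logarithms are binary, $H(p)$ is the binary entropy function, $[k]=\{1,\dots,k\}$, and $\oplus$ is addition of binary vectors. The distance between two distributions is their largest difference on an event. For a real random vector $F$, let $\|F\|^2=\mathbb E|F|^2$.

Let $F$ be the indicator vector of a finite random variable $V$, and let $\mathrm{err}(V|G)$ be the least probability of error in guessing $V$ from $G$. Since $\|F-\mathbb E[F|G]\|^2=\mathbb E[1-\sum_v\mathbb P(V=v|G)^2]$, we have
$$
\mathrm{err}(V|G)\le\|F-\mathbb E[F|G]\|^2\le\min\{2\,\mathrm{err}(V|G),\,H(V|G)\}.\tag{1}
$$

We also use the Efron–Stein decomposition [14]. A function $F$ of independent variables $(V_j)$ is an orthogonal sum $\sum_I F^I$ over index sets $I$, and $\mathbb E[F|(V_j)_{j\in J}]=\sum_{I\subseteq J}F^I$.

## II. System Model and Problem Statement

Let $S=(S_1,\dots,S_M)$ have distribution $P$ on a finite set $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_M$. We say that $P$ has *full support* if $P(s)>0$ for all $s\in\mathcal S$. The desired function $f:\mathcal S\to\mathcal U$ is nonconstant, $\mathcal U$ is finite, and $U=f(S)$.

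The samples $S_{(i)}=(S_{1,i},\dots,S_{M,i})$, $i\in[k]$, are independent copies of $S$. Terminal $m$ observes $S_m^k=(S_{m,i})_{i\in[k]}$, and $U_i=f(S_{(i)})$. The legitimate receiver and the eavesdropper observe
$$
Y^n=X_1^n\oplus\dots\oplus X_M^n\oplus N_Y^n,\qquad Z^n=X_1^n\oplus\dots\oplus X_M^n\oplus N_Z^n .
$$
The noise sequences are i.i.d. $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$, with $p,q\in[0,1/2]$, and are independent of the sources. The legitimate receiver has *no advantage* if $q\le p$. The next two definitions are those of [2], with finite alphabets in place of binary ones.

*Definition 1.* A $(k,n)$ *computation code* consists of deterministic encoders $\phi_m:\mathcal S_m^k\to\mathbb F_2^n$, with $X_m^n=\phi_m(S_m^k)$, and a decoder $\psi=(\psi_1,\dots,\psi_k):\mathbb F_2^n\to\mathcal U^k$. Its error probability and leakage are
$$
P_e^{(n)}=\mathbb P[\psi(Y^n)\ne U^k],\qquad L^{(n)}=\sum_{m=1}^M I(S_m^k;Z^n).
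$$

*Definition 2.* A rate $R\ge 0$ is *achievable* if there are $(\lceil nR\rceil,n)$ codes with $P_e^{(n)}\to0$ and $L^{(n)}\to0$. The *secrecy computation-capacity* $C_{\mathsf{sc}}$ is the supremum of the achievable rates.

The following notion makes the idea of an algebraic match precise.

*Definition 3.* A *matching sum* is a random vector
$$
T=\lambda_1(S_1)\oplus\dots\oplus\lambda_M(S_M),\qquad \lambda_m:\mathcal S_m\to\mathbb F_2^d,
$$
such that $U$ is a function of $T$, and $T$ is independent of $S_m$ for each $m$. Let $H^*$ be the least entropy of a matching sum, with $H^*=\infty$ if there is none.

By translating each $\lambda_m$ and passing to the span of their images, we may assume $d\le\sum_m(|\mathcal S_m|-1)$. Thus $H^*$ is found by a finite search.

## III. The Secrecy Computation-Capacity Without Advantage

### A. Arbitrary Functions

**Theorem 1.** *Let $P$ have full support and let $q\le p$. For every nonconstant function $f$, the secrecy computation-capacity with deterministic encoders is*
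$$
C_{\mathsf{sc}}=\frac{1-H(p)}{H^*}.
$$
*In particular, $C_{\mathsf{sc}}=0$ if there is no matching sum.*

*Proof. (Achievability).* Let $T$ be a matching sum and let $RH(T)<1-H(p)$. Binary linear codes achieve both the entropy of a memoryless source on $\mathbb F_2^d$ and the capacity of the binary symmetric channel; see [1]. Composing two such codes gives a matrix $G$ for which $T^k$ can be recovered from $GT^k\oplus N_Y^n$ with vanishing error probability.

Terminal $m$ applies $\lambda_m$ to each sample and multiplies the resulting vector by $G$. The receiver recovers $T^k$, and hence $U^k$. The eavesdropper observes $GT^k\oplus N_Z^n$, which is independent of each $S_m^k$. Thus $L^{(n)}=0$.

*(Converse).* See Section IV. ∎

*Remark 1.* The code above has zero leakage for every $q$. The formula is therefore also the capacity when one code must be secure for all $q$. For a fixed $q>p$ it is only a lower bound. For example, if $p<q=1/2$, every function has positive capacity.

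### B. Binary Sources and Examples

For binary sources, the minimization can be carried out explicitly. Consider the subspace
$$
\mathcal K_f=\{x\in\mathbb F_2^M: f(s\oplus x)=f(s)\text{ for all }s\},
$$
and let $T_f$ be the image of $S$ under a linear map with kernel $\mathcal K_f$.

**Corollary.** *Let the sources be binary with full support, and let $q\le p$. If $T_f$ is independent of each $S_m$, then $C_{\mathsf{sc}}=(1-H(p))/H(T_f)$. Otherwise, $C_{\mathsf{sc}}=0$.*

*Proof.* Every map from $\mathbb F_2$ to $\mathbb F_2^d$ is affine. A matching sum is therefore of the form $T=BS\oplus c$, with $\ker B\subseteq\mathcal K_f$. Hence $T_f$ is a function of $T$. It follows that $T_f$ is also a matching sum and that $H(T_f)\le H(T)$. ∎

In the following examples, $q\le p<1/2$ and $P$ has full support.

*Example 1 (two bits).* For two binary sources, $T_f$ determines one of the sources unless $\mathcal K_f=\{00,11\}$. So the capacity is positive only for the modulo-2 sum, up to relabeling of its values. By [2, Th. 2], the source must then be doubly symmetric. The two-terminal example of [2] is thus the only one.

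*Example 2 (independence is not enough).* Let $f(s)=s_1s_2\oplus s_3\oplus s_4$, with independent uniform bits. Then $U$ is independent of each source. However, $\mathcal K_f=\{0000,0011\}$, so $T_f$ determines $S_1$ and $C_{\mathsf{sc}}=0$.

*Example 3 (unanimity).* Let $f$ indicate whether $M\ge2$ bits are all equal, and let $P$ be invariant under complementing all bits. Then $\mathcal K_f=\{0\cdots0,1\cdots1\}$, and each $S_m$ is uniform given $T_f$. Hence $C_{\mathsf{sc}}=(1-H(p))/(H(S)-1)$.

*Example 4 (equality).* Let $f$ indicate whether two independent uniform symbols from an alphabet of size $r\ge2$ agree. In a matching sum, both $\lambda_m$ must be injective. Independence forces the support of $T$ to be a translate of the image of $\lambda_1$, and to be invariant under differences of that image. The support is therefore a coset of a subspace. Consequently, $C_{\mathsf{sc}}=(1-H(p))/\log r$ if $r$ is a power of two, and $C_{\mathsf{sc}}=0$ otherwise.

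## IV. The Converse

Fix a sequence of codes that achieves a rate $R>0$. In this section we write $Y$, $N$, and $X_m$ for $Y^n$, $N_Y^n$, and $X_m^n$.

Since $q\le p$, the legitimate channel is stochastically degraded with respect to the eavesdropper's. Thus $I(S_m^k;Y)\le L^{(n)}$. By Pinsker's inequality, there are $\alpha_n\to0$ such that
$$
P_e^{(n)}\le\alpha_n,\qquad P_{S_m^kY}\text{ is within distance }\alpha_n\text{ of }P_{S_m^k}P_Y\text{ for all }m.\tag{2}
$$

We study what the decoder does when a fixed vector is added to $Y$. First we show that, for suitable vectors, its $i$th output remains essentially a function of $S_{(i)}$ alone. There are only finitely many such functions, and they turn out to be indexed by a binary vector space. Secrecy then forces each source to act on this space by translation.

### A. Shifts of the Channel Output

*Definition 4.* Let $\kappa\ge1$ and $\varepsilon>0$. A vector $v\in\mathbb F_2^n$ is a $(\kappa,\varepsilon)$-*shift at position* $i$ if
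$$
\mathbb P[Y\oplus v\in E]\le\kappa\,\mathbb P[Y\in E]+\varepsilon\quad\text{for all }E\subseteq\mathbb F_2^n,\tag{3}
$$
$$
\mathbb P[\psi_j(Y\oplus v)\ne\psi_j(Y)\text{ for some }j\ne i]\le\varepsilon.\tag{4}
$$
Let $\Delta_i(\kappa,\varepsilon)$ be the maximum of $\mathrm{err}(\psi_i(Y\oplus v)\,|\,S_{(i)})$ over all such $v$.

The zero vector is always a shift, and $\Delta_i$ is nondecreasing in both arguments.

To bound $\Delta_i$, we need the following lemma. It concerns symbols that can be decoded from noisy observations. If a fraction $\eta$ of the observations is erased, a direct entropy bound shows that each symbol can be guessed, given the other symbols, with average error $O(\eta)$. The lemma improves this to an arbitrarily small multiple of $\eta$, at some $\eta$ that is bounded away from zero.

**Lemma 1.** *For all $a\ge2$ and $\beta,\delta>0$, there is an $\eta_0>0$ with the following property.*

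*Let $W$, $(U_i)_{i\in K}$, and $(\xi_j)_{j\in D}$ be functions of a finite random variable $\Xi$, where $|K|,|D|\le t$. Given $\Xi$, let the observations $O=(O_j)_{j\in D}$ be independent, with*
$$
\mathbb P[O_j=x\,|\,\Xi]=Q(x|\xi_j)\ge\beta\quad\text{for every letter }x.
$$
*Assume that the alphabets of $U_i$, $\xi_j$, and $O_j$ have at most $a$ letters, and that $H(U_K|W,O)\le\eta_0t$. Then, for some $\eta\in[\eta_0,1]$,*
$$
\sum_{i\in K}\mathrm{err}(U_i\,|\,W,U_{K\setminus\{i\}},O^\eta)\le\delta\eta t .
$$
*Here $O^\eta$ is obtained by erasing each $O_j$ independently with probability $\eta$.*

*Proof.* See the Appendix. ∎

### B. Shifted Decoders Depend on a Single Sample

**Lemma 2.** *For every $\kappa\ge1$,*
$$
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac1k\sum_{i=1}^k\Delta_i(\kappa,\varepsilon)=0 .
$$

*Proof.* Put $t=\max\{k,n\}=O(k)$ and $a=\max\{|\mathcal S|,|\mathcal U|\}$. Let $\beta>0$ be a lower bound on all $P(s)$, and also on $p$ if $p>0$. Fix $\delta>0$ and take $\eta_0$ from Lemma 1. Fix $\varepsilon>0$, and let $n$ be so large that $\alpha_n\le\varepsilon$ and, by Fano's inequality, $H(U^k|Y)\le\eta_0t$.

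Let $v_i$ attain $\Delta_i(\kappa,\varepsilon)$, and let $F_i$ be the indicator vector of $\psi_i(Y\oplus v_i)$. It is a function of the sources and $N$. Set
$$
\theta=2\kappa(\delta+6\varepsilon/\eta_0).
$$

*Step 1: Dependence on one terminal.* Fix $m$ and $K\subseteq[k]$, and let $D=[k]\setminus K$. Let $O=(S_{m,j})_{j\in D}$, and let $\Xi$ consist of $N$ and all source symbols not in $O$. Put
$$
\xi_j=(S_{m',j})_{m'\ne m},\qquad W=\big((S_{m,j})_{j\in K},\,Y\oplus X_m\big).
$$
Both $W$ and $U_K$ are functions of $\Xi$. Since $\phi_m$ is deterministic, the pairs $(W,O)$ and $(S_m^k,Y)$ determine each other. Lemma 1 therefore applies. It provides $\eta\ge\eta_0$ and estimators $\hat u_i(W,U_{K\setminus\{i\}},O^\eta)$ whose error probabilities $e_i$ satisfy $\sum_{i\in K}e_i\le\delta\eta t$.

Feed $\hat u_i$ with $\psi_{K\setminus\{i\}}(Y)$ in place of $U_{K\setminus\{i\}}$. The result is a function $G_i(S_m^k,Y,J)$, where $J$ is the independent erasure pattern, and
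$$
\mathbb P[G_i(S_m^k,Y,J)\ne\psi_i(Y)]\le e_i+\varepsilon .
$$
Using (2), then (3) for each value of $S_m^k$, and then (2) again, we get
$$
\mathbb P[(S_m^k,Y\oplus v_i)\in E]\le\kappa\,\mathbb P[(S_m^k,Y)\in E]+3\kappa\varepsilon
$$
for every set $E$. Applying this for each value of $J$ gives
$$
\mathbb P[G_i(S_m^k,Y\oplus v_i,J)\ne\psi_i(Y\oplus v_i)]\le\kappa(e_i+4\varepsilon).
$$

Consider the arguments that $\hat u_i$ receives in $G_i(S_m^k,Y\oplus v_i,J)$. The first is a fixed translate of $W$, and the third is $O^\eta$. By (2) and (4), the second is $U_{K\setminus\{i\}}$ except with probability $2\varepsilon$. Hence
$$
\mathrm{err}(\psi_i(Y\oplus v_i)\,|\,\Xi,O^\eta)\le\kappa(e_i+6\varepsilon).\tag{5}
$$

Given $\Xi$, expand $F_i$ in the independent variables $O_j$. A nonempty index set contains an erased position with probability at least $\eta$. Thus
$$
\|F_i-\mathbb E[F_i|\Xi,O^\eta]\|^2\ge\eta\,\|F_i-\mathbb E[F_i|\Xi]\|^2 .
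$$
Write $\Pi_m=\mathbb E[\,\cdot\,|\Xi]$. Combining the last inequality with (1) and (5) yields
$$
\sum_{i\in K}\|F_i-\Pi_mF_i\|^2\le\theta t.\tag{6}
$$

*Step 2: Dependence on the noise.* Let $\Pi_0$ be conditional expectation given all source symbols. We claim that (6) also holds for $m=0$. This is trivial if $p=0$.

If $p>0$, apply Lemma 1 to all of $U^k$. Take $\Xi$ to be the source symbols, $W$ constant, $O=Y$, and $\xi_j$ the $j$th bit of $\bigoplus_mX_m$. Feed the resulting estimators with $\psi_{[k]\setminus\{i\}}(Y)$, and replace $Y$ by $Y\oplus v_i$ using (3). The erased version of $Y\oplus v_i$ is a function of $O^\eta$. So (2) and (4) again give (5), and the rest of Step 1 applies unchanged.

*Step 3: Combining the terminals.* On $L^2(P)$, let $\pi_m$ be the orthogonal projection onto the functions that do not depend on $s_m$. The product $\tau=\pi_1\cdots\pi_M$ fixes the constants and preserves the space of functions with mean zero.

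If $\|\tau h\|=\|h\|$, then every $\pi_m$ fixes $h$, and full support implies that $h$ is constant. Since the space is finite-dimensional, $\tau$ has norm $\rho<1$ on functions with mean zero. Every tensor power of $\tau$ then has norm at most $\rho$ on functions with mean zero, as in the tensorization of maximal correlation [15].

Let $\Pi$ be conditional expectation given $(S_{(j)})_{j\in K}$, and put $\tilde F_i=F_i-\Pi F_i$. The operator $\Pi_0\Pi_1\cdots\Pi_M$ averages over $N$ and applies $\tau$ at each position in $D$. It therefore contracts $\tilde F_i$ by the factor $\rho$. Telescoping, and using $\Pi_m\Pi=\Pi$, we obtain
$$
(1-\rho)\|\tilde F_i\|\le\|\tilde F_i-\Pi_0\cdots\Pi_M\tilde F_i\|\le\sum_{m=0}^M\|F_i-\Pi_mF_i\| .
$$
With (6), this shows that for every $K\subseteq[k]$,
$$
\sum_{i\in K}\big\|F_i-\mathbb E[F_i|(S_{(j)})_{j\in K}]\big\|^2\le\Big(\frac{M+1}{1-\rho}\Big)^2\theta t.\tag{7}
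$$

*Step 4: Averaging over $K$.* Choose $K$ uniformly among all subsets of $[k]$. Expand $F_i$ in the independent variables $N,S_{(1)},\dots,S_{(k)}$. A component that involves $N$, or some $S_{(j)}$ with $j\ne i$, contributes to the left side of (7) with probability at least $1/4$. By (1),
$$
\sum_{i=1}^k\Delta_i(\kappa,\varepsilon)\le\sum_{i=1}^k\|F_i-\mathbb E[F_i|S_{(i)}]\|^2\le4\Big(\frac{M+1}{1-\rho}\Big)^2\theta t .
$$
Divide by $k$. Let $n\to\infty$, then $\varepsilon\to0$, and finally $\delta\to0$. ∎

### C. Extraction of a Matching Sum

**Lemma 3.** *Suppose that the positions $i=i_n$ satisfy*
$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Delta_{i_n}(\kappa,\varepsilon)=0\quad\text{for every }\kappa\ge1.\tag{8}
$$
*Then there is a matching sum $T$ with $H(T)\le\limsup_n I(S_{(i_n)};Y)$.*

*Proof.* To avoid repeated passage to subsequences, we take all limits in this proof along a fixed free ultrafilter on the block lengths. Every bounded sequence then converges, and every sequence in a finite set is constant for almost all $n$. "With high probability" means with probability tending to one. Write $A=(A_1,\dots,A_M)=S_{(i_n)}$ and $\beta=\min_sP(s)$.

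*Step 1: A finite group.* Let $\mathcal V$ be the set of sequences $v=(v_n)$ for which there are a constant $\kappa$ and numbers $\varepsilon_n\to0$ such that $v_n$ is a $(\kappa,\varepsilon_n)$-shift at $i_n$. We suppress the index $n$.

By (3), any property that holds for $Y$ with high probability also holds for $Y\oplus v$ with high probability. Hence (4) passes from $v,w\in\mathcal V$ to $v\oplus w$. So does (3), with the product of the two constants. Thus $\mathcal V$ is a vector space over $\mathbb F_2$.

There are only finitely many maps from $\mathcal S$ to $\mathcal U$. By (8), each $v\in\mathcal V$ therefore has a map $h_v$ such that
$$
\psi_i(Y\oplus v)=h_v(A)\quad\text{with high probability}.\tag{9}
$$
This map is unique by full support, and $h_0=f$.

We have $h_v=h_{v'}$ exactly when $\psi_i(Y\oplus v)=\psi_i(Y\oplus v')$ with high probability. That property survives replacing $Y$ by $Y\oplus w$ for $w\in\mathcal V$. So $h_v=h_{v'}$ implies $h_{v\oplus w}=h_{v'\oplus w}$. It follows that $\mathcal V_0=\{v:h_v=f\}$ is a subspace, and that $h_v=h_{v'}$ if and only if $v\oplus v'\in\mathcal V_0$.

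The quotient $\Gamma=\mathcal V/\mathcal V_0$ is therefore finite, say $\Gamma\cong\mathbb F_2^d$. It indexes distinct maps $h_\gamma$, $\gamma\in\Gamma$. Fix a representative $v^\gamma$ of each class.

*Step 2: A change of one source symbol is a shift.* Let $\mathcal E$ be the event that $\psi(Y)\ne U^k$, or that $\psi_i(Y\oplus v^\gamma)\ne h_\gamma(A)$ for some $\gamma$. Then $\mathbb P[\mathcal E]\to0$.

Fix $m$, and let $B$ denote the $k-1$ symbols of terminal $m$ outside position $i$. They are independent of $A$. By (2) and averaging over $B$, we can choose values $r=r_n$ such that
$$
\mathbb P[\mathcal E\,|\,A=s,B=r]\to0\quad\text{for all }s\in\mathcal S,\tag{10}
$$
$$
P_{Y|A_m=b,B=r}\text{ is within distance }o(1)\text{ of }P_Y\quad\text{for all }b\in\mathcal S_m.\tag{11}
$$

Draw the noise and the samples outside position $i$ conditionally on $B=r$. Let $Y(s)$ be the resulting channel output when the $i$th sample is set to $s$. By (11), for each $b$ and uniformly in $E$,
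$$
\mathbb P[Y\in E]=\sum_{s:\,s_m=b}\mathbb P[A=s|A_m=b]\ \mathbb P[Y(s)\in E]+o(1).\tag{12}
$$
In particular, for every $s$,
$$
\mathbb P[Y(s)\in E]\le\beta^{-1}\mathbb P[Y\in E]+o(1).\tag{13}
$$

For $b,b'\in\mathcal S_m$, put $w=\phi_m(b,r)\oplus\phi_m(b',r)$, where the first argument occupies position $i$. Suppose that $s_m=b$, and that $s'$ is obtained from $s$ by replacing $s_m$ with $b'$. Then
$$
Y(s')=Y(s)\oplus w.\tag{14}
$$

Apply (12) to the set $E\oplus w$, and then use (14) and (13). This shows that $w$ satisfies (3) with $\kappa=1/\beta$ and $\varepsilon=o(1)$.

By (10), both $Y(s)$ and $Y(s')$ are decoded correctly with high probability. Their function values agree outside position $i$. So (14) and (12) give (4) with $\varepsilon=o(1)$. Hence $w\in\mathcal V$. Denote its class by $\omega_m(b,b')$.

*Step 3: The sources act by translation.* Let $\gamma\in\Gamma$ and $\gamma'=\gamma\oplus\omega_m(b,b')$. By (9),
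$$
\psi_i(Y\oplus w\oplus v^\gamma)=\psi_i(Y\oplus v^{\gamma'})\quad\text{with high probability}.
$$
By (13), the same holds with $Y(s)$ in place of $Y$. By (14) and (10), the two sides then equal $h_\gamma(s')$ and $h_{\gamma'}(s)$ with high probability. These are constants, so
$$
h_\gamma(s')=h_{\gamma\oplus\omega_m(b,b')}(s).\tag{15}
$$

Fix $s^\circ\in\mathcal S$, and define
$$
\lambda_m(b)=\omega_m(s^\circ_m,b),\qquad \Lambda(s)=\bigoplus_m\lambda_m(s_m),\qquad g(\gamma)=h_\gamma(s^\circ).
$$
Applying (15) to one terminal at a time gives
$$
h_\gamma(s)=g(\gamma\oplus\Lambda(s))\quad\text{for all }\gamma\text{ and }s.\tag{16}
$$
In particular, $U=g(T)$ for $T=\Lambda(S)$.

*Step 4: The receiver can recover the sum.* Suppose that $h_\gamma(s)=h_\gamma(\tilde s)$ for all $\gamma$. By (16), $g$ is invariant under translation by $\sigma=\Lambda(s)\oplus\Lambda(\tilde s)$. Then $h_\sigma=h_0$, again by (16), and so $\sigma=0$. Thus $\Lambda(A)$ is determined by the list $(h_\gamma(A))_{\gamma\in\Gamma}$.

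By (9), this list can be computed from $Y$ with high probability. Together with (2), this shows that the distribution of $(A_m,\Lambda(A))$ is arbitrarily close to the product of its marginals. That distribution does not depend on $n$, so $T$ is independent of each $S_m$. Hence $T$ is a matching sum, and Fano's inequality gives $H(T)\le\lim I(A;Y)$. ∎

### D. Completion of the Proof of Theorem 1

Put $c=(1-H(p))/R$. Since the samples are independent,
$$
\frac1k\sum_{i=1}^kI(S_{(i)};Y)\le\frac1kI(S_{(1)},\dots,S_{(k)};Y)\le\frac nk(1-H(p))\le c.
$$
Fix $\zeta>0$. By Markov's inequality, a fraction at least $\nu=\zeta/(c+\zeta)$ of the positions satisfy
$$
I(S_{(i)};Y)\le c+\zeta.\tag{17}
$$

By Lemma 2, there are $\varepsilon_l>0$ and $n_1<n_2<\cdots$ such that the average of $\Delta_i(l,\varepsilon_l)$ is at most $\nu4^{-l}$ whenever $n\ge n_l$. For such $n$, the fraction of positions with $\Delta_i(l,\varepsilon_l)>2^{-l}$ is at most $\nu2^{-l}$. The sum of these fractions over the finitely many $l$ with $n_l\le n$ is less than $\nu$.

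We can therefore choose a position $i_n$ that satisfies (17) and has $\Delta_{i_n}(l,\varepsilon_l)\le2^{-l}$ for all $l$ with $n_l\le n$. By monotonicity of $\Delta_i$, these positions satisfy (8). Lemma 3 then gives $H^*\le c+\zeta$.

Letting $\zeta\to0$, we conclude that $H^*$ is finite and $R\le(1-H(p))/H^*$. ∎

*Remark 2.* Secrecy entered only through (2). Theorem 1 therefore remains true if leakage is measured by the total variation distance from independence.

## V. Comparison with Stochastic Encoders

We now allow each encoder its own independent randomness, which need not be kept secret. The obstruction of Theorem 1 then disappears. The proof combines [13] with the known use of secret sharing on algebraic curves to remove errors and leakage at constant cost [16], [17]. We need two results.

- *Shuffle protocols [13].* Let $F$ be a function of $M$ inputs from finite sets, and let $\epsilon>0$. The parties can independently map their inputs to random lists of messages, of bounded size, such that two properties hold on every input. The multiset of all messages determines $F$ with error probability at most $\epsilon$. Its distribution is within distance $\epsilon$ of one that depends only on the value of $F$.
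- *Curves with many points [18].* For every prime power $\ell$ and every $j\ge1$, there is a curve over $\mathbb F_{\ell^2}$ with genus at most $\ell^j$ and at least $(\ell-1)\ell^j$ rational points.

In the first result, the multiset can be replaced by a modulo-2 sum of binary vectors. Each message, preceded by a one, is added into a uniformly chosen slot of a long zero vector. Collisions can be made arbitrarily unlikely. Without collisions, the sum is a uniformly random arrangement of the multiset.

**Theorem 2.** *Let $q\le p<1/2$, and let $P$ and $f$ be arbitrary. With private randomness at the encoders, a positive rate is achievable if and only if $U$ is independent of each $S_m$.*

*Proof. (Achievability).* Choose a power of two $\ell\ge4M+6$ that is large enough to regard $\mathcal U$ as a subset of $\mathbb F_{\ell^2}$. By padding with fixed samples, which costs at most a factor $\ell$ in rate, we may assume that $k=\ell^j$.

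On the corresponding curve, select distinct rational points: one point $\infty$, $k$ *data points*, and $(4M+3)k$ *share points*. Let $\mathcal L$ and $\mathcal L'$ be the spaces of functions with no pole outside $\infty$ and with pole order at most $4k$ and $4Mk$, respectively. By the Riemann–Roch theorem, evaluation of $\mathcal L$ at any $2k$ of the data and share points is surjective. A nonzero element of $\mathcal L'$ has at most $4Mk$ zeros. So an element of $\mathcal L'$ can be recovered from its values at the share points despite $k$ errors.

For each $b\in\mathcal S_m$, terminal $m$ draws $z_{m,b}\in\mathcal L$ uniformly, subject to its value at the $i$th data point being $\mathbf 1[S_{m,i}=b]$ for all $i$. Terminal 1 also draws $z_0$ uniformly among the elements of $\mathcal L'$ that vanish at the data points. Put
$$
z=z_0+\sum_{s\in\mathcal S}f(s)\prod_{m=1}^Mz_{m,s_m}.
$$
Given the sources and all $z_{m,b}$, the function $z$ is uniform among the elements of $\mathcal L'$ that take the values $U^k$ at the data points.

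At a share point, the value of $z$ is a fixed function $F$ of the values held there by the terminals. The domain of $F$ does not depend on $k$. The terminals apply the binary encoding of $F$ independently at each share point. Let $V$ be the concatenation of the resulting sums. It has $O(k)$ bits, so a common linear channel code delivers it at a positive rate.

Put $\epsilon'=1/(8M+6)$. For each value of $F$, take the pointwise minimum of the output distributions of all inputs with that value, and restrict it to correctly decoded outputs. If $\epsilon$ is small enough, this measure has mass at least $1-\epsilon'$. We may therefore describe each share point as *faulty* with probability $\epsilon'$, independently of the other points and of all inputs. At a point that is not faulty, the sum is decoded correctly and its distribution depends only on the value of $z$.

Except with probability $2^{-\Omega(k)}$, at most $k$ points are faulty. Fix such a set of faulty points. The receiver then recovers $z$, and hence $U^k$. Given the sources, the values of the $z_{m,b}$ at the faulty points are jointly uniform and independent of $z$. Together with $z$, they determine the values of $z_0$ at those points. So the distribution of $V$ depends on the sources only through $U^k$, which is independent of $S_m^k$.

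Since the set of faulty points is independent of the sources,
$$
I(S_m^k;Z^n)\le I(S_m^k;V)\le2^{-\Omega(k)}\,k\log|\mathcal S_m|\to0 .
$$

*(Converse).* Statement (2) also holds for stochastic encoders. So $\psi_1(Y^n)$ is asymptotically independent of $S_{m,1}$, and it equals $U_1$ with probability tending to one. Hence $U$ is independent of $S_m$. ∎

For full-support sources and $q\le p<1/2$, the two theorems divide all functions into three classes.

1. If a matching sum exists, no randomness is needed for a positive rate.
2. If none exists but $U$ is independent of each source, private randomness is necessary and sufficient for a positive rate. Example 2 belongs to this class.
3. Otherwise, no positive rate is achievable even with private randomness.

## VI. Conclusion

For full-support sources and a receiver without advantage, we have determined the secrecy computation-capacity of every function over the binary modulo-2 adder MAWC with deterministic encoders. In this regime, the mechanism found in [2] is the only one available. Any reliable and secure sequence of codes of positive rate gives rise to a single-letter modulo-2 sum in which the sources mask each other, and the entropy of that sum limits the rate.

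The converse does not cover sources with zero-probability tuples, the case $q>p$, or weak secrecy, where only $L^{(n)}/n\to0$ is required. The exact capacity with private randomness also remains open.

## Appendix: Proof of Lemma 1

Reveal each $U_i$ independently with probability $b$. Let $\mathcal G$ consist of $W$, $O^\eta$, and the revealed symbols with their positions. For a vector $\mathbf z$ that is a function of $\Xi$, define
$$
e_{\mathbf z}(\eta,b)=\|\mathbf z-\mathbb E[\mathbf z|\mathcal G]\|^2 .
$$
This is a polynomial that is nondecreasing in $\eta$ and nonincreasing in $b$ on $[0,1]^2$. Let $\mathbf u$ be the concatenation of the indicator vectors of the $U_i$, and $\mathbf x$ that of the $\xi_j$. Then $0\le e_{\mathbf x}\le t$.

Let $\mathcal G^i$ be $\mathcal G$ with $U_i$ withheld, and let $\mathcal G_j$ be $\mathcal G$ with $O_j$ erased. Differentiating with respect to the individual revealing probabilities gives two identities:

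- $-\partial_be_{\mathbf z}$ is the sum over $i$ of the decrease in mean squared error when $U_i$ is added to $\mathcal G^i$;
- $\partial_\eta e_{\mathbf z}$ is the sum over $j$ of the decrease when $O_j$ is added to $\mathcal G_j$.

In general, adding a finite variable $V$ to an observation $\mathcal H$ decreases the mean squared error by
$$
\mathbb E\sum_v\frac{|\mathrm{Cov}(\mathbf z,\mathbf 1[V=v]\,|\,\mathcal H)|^2}{\mathbb P[V=v|\mathcal H]},\tag{18}
$$
where terms with zero denominator are omitted. We write $C_{\mathbf{zz}'}$ for the cross-covariance matrix of $\mathbf z$ and $\mathbf z'$ given $\mathcal G$, and $|\cdot|_F$ for the Frobenius norm.

*Step 1: An initial bound.* Differentiating in the same way and using (1), we find
$$
-\partial_bH(U_K|\mathcal G)=\sum_iH(U_i|\mathcal G^i)\ge\sum_iH(U_i|\mathcal G)\ge e_{\mathbf u}.
$$
At $b=0$, we have $H(U_K|\mathcal G)\le H(U_K|W,O)+H(O|O^\eta)\le(\eta_0+\eta\log a)t$. Integrating over $b\in[0,1/4]$ and using monotonicity gives
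$$
e_{\mathbf u}(\eta,b)\le c_1\eta t\quad\text{for }\eta\ge\eta_0,\ b\ge1/4,\tag{19}
$$
where $c_1=4(1+\log a)$.

*Step 2: The derivative in $b$.* Given $\mathcal G$, the covariance of $\mathbf u$ and $\mathbf 1[U_i=u]$ is zero if $U_i$ is revealed. Otherwise it equals the covariance given $\mathcal G^i$. Since the denominators in (18) are at most one,
$$
\mathbb E|C_{\mathbf{uu}}|_F^2\le-\partial_be_{\mathbf u}.\tag{20}
$$

*Step 3: The derivative in $\eta$.* This derivative involves a different conditioning $\mathcal G_j$ for each $j$. We use the positivity of $Q$ to express all its terms under the common conditioning $\mathcal G$.

Let $\mu_j(x)=\mathbb P[O_j=x|\mathcal G_j]\ge\beta$. Put $w_j=1$ if $O_j$ is erased in $\mathcal G$, and $w_j=\mu_j(O_j)/Q(O_j|\xi_j)$ otherwise. By Bayes' rule,
$$
\mathbb E[w_j\chi\,|\,\mathcal G]=\mathbb E[\chi\,|\,\mathcal G_j]
$$
for every function $\chi$ of $(\Xi,\mathcal G_j)$. Let $\mathbf y$ be the vector with entries
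$$
y_{j,x}=w_j\big(Q(x|\xi_j)-\mu_j(x)\big).
$$
Then $\mathbb E[y_{j,x}|\mathcal G]=0$, and
$$
\mathrm{Cov}(\mathbf z,y_{j,x}\,|\,\mathcal G)=\mathrm{Cov}(\mathbf z,\mathbf 1[O_j=x]\,|\,\mathcal G_j).
$$
With (18), this gives
$$
\mathbb E|C_{\mathbf{zy}}|_F^2\le\partial_\eta e_{\mathbf z}\le\beta^{-1}\,\mathbb E|C_{\mathbf{zy}}|_F^2.\tag{21}
$$

Given $\mathcal G$, each $y_{j,x}$ is a function of $\xi_j$ of absolute value at most $1/\beta$. Thus $\mathbf y$ is the image of $\mathbf x$ under a block-diagonal matrix that is determined by $\mathcal G$ and has operator norm at most $a/\beta$. Therefore
$$
|C_{\mathbf{yy}}|_F\le(a/\beta)\,|C_{\mathbf{xy}}|_F.\tag{22}
$$

*Step 4: A differential inequality.* Given $\mathcal G$, let $(\bar{\mathbf u},\bar{\mathbf y})$ and $(\bar{\mathbf u}',\bar{\mathbf y}')$ be independent centered copies of $(\mathbf u,\mathbf y)$. By the Cauchy–Schwarz inequality,
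$$
|C_{\mathbf{uy}}|_F^2=\mathbb E\big[\langle\bar{\mathbf u},\bar{\mathbf u}'\rangle\langle\bar{\mathbf y},\bar{\mathbf y}'\rangle\,\big|\,\mathcal G\big]\le|C_{\mathbf{uu}}|_F\,|C_{\mathbf{yy}}|_F .
$$
Take expectations and apply Cauchy–Schwarz again. With (20)–(22), we obtain
$$
\partial_\eta e_{\mathbf u}\le\frac a{\beta^2}\sqrt{(-\partial_be_{\mathbf u})(\partial_\eta e_{\mathbf x})}.\tag{23}
$$

*Step 5: Choice of $\eta$.* Put $\bar e_{\mathbf z}(\eta)=\int_{1/4}^{1/2}e_{\mathbf z}(\eta,b)\,db$, and let $\eta_0\le\eta'\le\eta\le1$. By (19), the integral of $-\partial_be_{\mathbf u}$ over $[\eta',\eta]\times[1/4,1/2]$ is at most $c_1\eta^2t$. Integrating (23) over this rectangle, and using Cauchy–Schwarz and (19), gives
$$
\bar e_{\mathbf u}(\eta)\le c_1\eta't+c_2\,\eta\sqrt{t\,\big(\bar e_{\mathbf x}(\eta)-\bar e_{\mathbf x}(\eta')\big)},\tag{24}
$$
where $c_2=a\beta^{-2}\sqrt{c_1}$.

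Choose an integer $\ell\ge\max\{2,\,8(c_1+c_2)/\delta\}$, and set $\eta_0=\ell^{-\ell^2}$. This value depends only on $a$, $\beta$, and $\delta$. The function $\bar e_{\mathbf x}$ is monotone with values in $[0,t]$. So among the pairs $(\eta,\eta')=(\ell^{-l},\ell^{-l-1})$ with $0\le l<\ell^2$, one satisfies $\bar e_{\mathbf x}(\eta)-\bar e_{\mathbf x}(\eta')\le t/\ell^2$. For this pair, (24) yields
$$
e_{\mathbf u}(\eta,1/2)\le4\bar e_{\mathbf u}(\eta)\le4(c_1+c_2)\eta t/\ell\le\delta\eta t/2 .
$$
At $b=1/2$, each $U_i$ is withheld with probability $1/2$. Hence, by (1),
$$
\sum_{i\in K}\mathrm{err}(U_i|W,U_{K\setminus\{i\}},O^\eta)\le\sum_{i\in K}\mathrm{err}(U_i|\mathcal G^i)\le2e_{\mathbf u}(\eta,1/2)\le\delta\eta t .\qquad∎
$$
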